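\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Perturbed Linear Oracles for Zero-Order Conditional Gradient Sliding: the Price of Additive Smoothing on the Spectrahedron Is $\Theta(\sqrt n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Perturbed Linear Oracles for Zero-Order Sliding}
\institute{}
\maketitle

\begin{abstract}
Conditional gradient sliding has a Euclidean inner loop, although many sets with a cheap linear oracle are naturally measured in the $l_1$-norm or the trace norm. The loop can be replaced by an average of oracle answers in randomly perturbed directions. The price of this is the product of the error and the smoothness constant of the smoothed support function. On the simplex it is logarithmic in the dimension. We prove that on the spectrahedron of order $n$, with the trace norm, the least price over all centered additive perturbations is $\Theta(\sqrt n)$, and that Gaussian noise attains this order. We also show that the best regret of a perturbed leader in $N$ rounds of the online eigenvector problem is $\Theta(\min\{N,n^{1/4}\sqrt N\})$. Here the gains have operator norm at most one, and the law of the noise may not depend on the orientation of the data. Both results extend to rank $r\le n/2$, up to a factor logarithmic in $r$. Finally, we give a gradient-free sliding method for any compact convex set and any norm. For smooth convex objectives with Lipschitz two-point feedback, it uses $O(\varepsilon^{-1})$ linear oracle calls and $O(\varepsilon^{-1}+w^2\varepsilon^{-2})$ function values, where $w$ is the Gaussian width of the set. On the spectrahedron it takes $O(n^{1/4}\varepsilon^{-1/2})$ iterations.
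\end{abstract}

\section{Introduction}
The method of Frank and Wolfe \cite{FW} replaces projections by linear optimization over the feasible set. On a matroid polytope this is a greedy step. On the spectrahedron, the set of positive semidefinite matrices with unit trace, it is the computation of one eigenvector. The sliding technique of Lan and Zhou \cite{LZ} reduces the number of gradients without increasing the order of the number of linear oracle calls. Lobanov, Anikin, Gasnikov, Gornov and Chukanov \cite{LAGGC} combined it with randomized smoothing and obtained the gradient-free method ZO-SCGS. For smooth problems in the $l_p$-norm they state bounds of order $\varepsilon^{-1/2}$ for iterations, $\varepsilon^{-1}$ for linear oracle calls, and $\min\{q,\ln d\}d^{2-2/p}\varepsilon^{-2}$ for function values, where $1/p+1/q=1$.

The case $p=1$ is the most attractive, because the dimension almost disappears. However, both the inner loop of ZO-SCGS and the theorem from \cite{LZ} used in its analysis are Euclidean, so that argument covers $p=2$. Converting to the Euclidean norm can cost a power of the dimension. An alternative is to smooth the linear oracle as well, by adding noise to its input. On the simplex, Gumbel noise reproduces entropy regularization exactly. The search for an equally good noise for the eigenvector oracle goes back to Hazan, Kale and Warmuth \cite{HKW}. The perturbations analyzed since then lose a power of the dimension, and we know of no earlier lower bound that holds for all of them.

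In this paper we determine this loss. We then use the perturbed oracle to construct a gradient-free sliding method in an arbitrary norm.

\subsection{Our Contributions}
\begin{itemize}
\item[$\bullet$] We prove that the largest eigenvalue, smoothed by a standard Gaussian symmetric matrix, is $10$-smooth in the operator norm in every dimension. The resulting price $O(\sqrt n)$ cannot be improved in order by any centered additive perturbation. For the sum of the $r\le n/2$ largest eigenvalues, the least price is $r^{3/2}\sqrt n$ up to a factor $O(1+\ln r)$ (Theorem~\ref{th:price}).

\item[$\bullet$] For gains of operator norm at most one, the best regret of a rank-$r$ perturbed leader is $r\min\{N,(n/r)^{1/4}\sqrt N\}$ up to a factor $O(\sqrt{1+\ln r})$ (Theorem~\ref{th:regret}). The lower bound allows the law of the noise to depend on time and on all rotation-invariant features of the past data. For such rules, it excludes the logarithmic dependence on $n$ that matrix entropy achieves.

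\item[$\bullet$] For convex objectives that are $L$-smooth in any norm and have Lipschitz two-point feedback, we give a method with $O(1+LD^2/\varepsilon)$ linear oracle calls, where $D$ is the diameter. Its number of iterations is governed by the price, and its number of function values by the Gaussian width (Theorem~\ref{th:method}). On the simplex, the $l_1$-ball and all matroid polytopes, it has the bounds stated in \cite{LAGGC} for $p=1$. The only differences are a factor $\sqrt{\ln d}$ in the number of iterations and the two values that each iteration must use.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} describes the problem. Section~\ref{sec:main} contains the smoothing scheme, the method and the three theorems. Section~\ref{sec:discussion} compares the bounds and explains their scope, and Section~\ref{sec:conclusion} concludes. The theorems are proved in Appendices~\ref{app:upper}--\ref{app:method}.

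\section{Related Works}\label{sec:related}
\textbf{Conditional gradient methods.}\; For smooth objectives in high dimension, the order $LD^2/\varepsilon$ of linear oracle calls cannot be improved in general by methods that combine oracle answers \cite{Jaggi}. Hazan and Minasyan \cite{HM} averaged perturbed answers in projection-free online learning. Dubois-Taine, Bach, Berthet and Taylor \cite{DBBT} used such averages to accelerate the Frank--Wolfe method under parallelization. The idea of replacing the inner loop by parallel perturbed calls is theirs. What we add is the sharp smoothing constant for eigenvector oracles and an analysis with zero-order feedback in an arbitrary norm. For non-smooth Euclidean problems, $O(\varepsilon^{-2})$ linear oracle calls suffice if subgradients are available on a ball containing the set \cite{TJNO}. Bounds polynomial in $d$ and logarithmic in $1/\varepsilon$ are given in \cite{HWP}.

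\smallskip\noindent
\textbf{Perturbed leaders.}\; Abernethy, Lee, Sinha and Tewari \cite{ALST} interpreted the perturbed leader of \cite{KV} as smoothing of a support function. Lemma~\ref{lem:gauss} collects standard facts from this approach, and Lemma~\ref{lem:polytope} extends their trace argument for the simplex; see also \cite{CH}.

For rank-$r$ subspaces, matrix entropy gives regret $O(r\sqrt{N\ln(n/r)})$ \cite{WK}. Gaussian perturbations were studied in \cite{DTTZ,KW}. Kot{\l}owski and Warmuth \cite{KW} obtained $O(n^{1/4}\sqrt{rN})$ for rank-one gains and $O(r\sqrt{nN})$ for general gains. Rank-one perturbations were studied in \cite{AK,GHM}; for $r=1$ they give regret $\sqrt{nN}$ up to logarithms \cite{GHM}. The bound $O(r(n\ln n)^{1/4}\sqrt N)$ was announced in \cite{ALT}, a preprint that to our knowledge was withdrawn because of an error. The methods of \cite{AL,CDST} achieve polylogarithmic dependence on $n$ by applying a matrix function of the data to random vectors. Their randomness thus depends on the eigenvectors of the data.

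\smallskip\noindent
\textbf{Gradient-free methods.}\; We use the same two-point estimator as \cite{LAGGC}. Its analysis by concentration on the sphere is due to Shamir \cite{Shamir}. The zero-order conditional gradient method of \cite{BG}, with which \cite{LAGGC} is compared, uses a number of values of order $d\varepsilon^{-3}$.

\section{Setup}\label{sec:setup}
Let $Q\subset\R^d$ be compact and convex, with more than one point. The problem is
\begin{equation}\label{eq:problem}
f^*:=\min_{x\in Q}f(x),\qquad f(x):=\E_\xi f(x,\xi).
\end{equation}

\begin{definition}[Oracles]
The gradient-free oracle returns $f_\delta(x,\xi)=f(x,\xi)+\delta(x)$, and two points may be queried with the same sample $\xi$. The linear oracle returns a maximizer $v(\theta)$ of $\ip{\theta}{x}$ over $x\in Q$. The support function of $Q$ is $h(\theta):=\ip{\theta}{v(\theta)}$.
\end{definition}

\subsection{Assumptions}
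Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and a radius $\gamma>0$. Let $Q_\gamma$ be the closed Euclidean $\gamma$-neighborhood of $Q$. The following assumptions are needed only for the optimization method.

\begin{assumption}[Convexity and Lipschitz continuity]\label{as:lip}
On $Q_\gamma$, the function $f$ is convex and $f(\cdot,\xi)$ is $M_2(\xi)$-Lipschitz in the Euclidean norm, where $\E M_2(\xi)^2\le M_2^2$.
\end{assumption}

\begin{assumption}[Bounded noise]\label{as:noise}
The function $\delta$ is measurable and $|\delta|\le\Delta$ on $Q_\gamma$.
\end{assumption}

\begin{assumption}[Smoothness after averaging]\label{as:smooth}
The function $f$ has a convex extension from $Q_\gamma$ to $\R^d$ such that $F(x):=\E f(x+\gamma\tilde e)$, with $\tilde e$ uniform in the Euclidean unit ball, satisfies, for some $L>0$,
\[
\|\nabla F(x)-\nabla F(y)\|_*\le L\|x-y\|\qquad(x,y\in\R^d).
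\]
\end{assumption}

Assumption~\ref{as:smooth} holds if $f$ is convex and $L$-smooth on $\R^d$. It also covers non-smooth functions, as explained in Remark~\ref{rem:nonsmooth}. The extension is used only in the analysis, and all queries lie in $Q_\gamma$.

\subsection{Notation}
The diameters of $Q$ in $\|\cdot\|$ and in the Euclidean norm $\|\cdot\|_2$ are $D$ and $D_2$. Throughout, $Z$ is a standard Gaussian vector, and $w:=\E h(Z)$ is the Gaussian width of $Q$. Since $2w=\E[h(Z)+h(-Z)]$, we have
\begin{equation}\label{eq:width}
w\le\tfrac12D\,\E\|Z\|_*.
\end{equation}
The letters $c,C,C_0,C_1$ denote positive absolute constants.

The space $\mathbb S^n$ of real symmetric matrices carries the inner product $\tr(AB)$. In this space $Z$ has independent entries on and above the diagonal, with variances $1$ and $1/2$ respectively. Eigenvalues are listed in decreasing order. For $1\le r\le n/2$ put
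\[
\mathcal F_{n,r}:=\{X\in\mathbb S^n:\ 0\preceq X\preceq I,\ \tr X=r\}.
\]
Its support function is $\lambda_1+\dots+\lambda_r$, and the projector onto $r$ leading eigenvectors is a maximizer. The spectrahedron is $\mathcal F_{n,1}$. On these sets $\|\cdot\|$ is always the trace norm, so $\|\cdot\|_*$ is the operator norm $\|\cdot\|_\op$.

\section{Main Result}\label{sec:main}
We define the price of a perturbation in Subsection~\ref{sub:intuition} and estimate it in Subsections~\ref{sub:approx} and~\ref{sub:eigen}. Subsection~\ref{sub:gradient} treats the gradient estimator, and Subsection~\ref{sub:method} presents the method.

\subsection{Smoothing scheme intuition}\label{sub:intuition}
An accelerated method needs a feasible point that nearly optimizes the accumulated linear model and moves little when the model changes. The point $v(\theta)$ is optimal but can jump. The mean $\E v(\theta+Y)$ over a random perturbation $Y$ trades accuracy for stability.

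\begin{definition}[Price of a perturbation]
Let $Y$ be integrable with mean zero, and let $\Phi^Y(\theta):=\E h(\theta+Y)$. Let $\beta(Y)$ be the least constant such that
\[
\|\nabla\Phi^Y(\theta)-\nabla\Phi^Y(\theta')\|\le\beta(Y)\|\theta-\theta'\|_*\qquad\text{for all }\theta,\theta'.
\]
The price of $Y$ is $\kappa(Y):=\beta(Y)\,\E h(Y)$. If no such constant exists, the price is infinite. For Gaussian noise we write $\beta:=\beta(Z)$ and $\kappa:=\beta w$.
\end{definition}

Jensen's inequality and subadditivity of $h$ give
\begin{equation}\label{eq:sandwich}
h\le\Phi^Y\le h+\E h(Y),
\end{equation}
with equality on the right at $\theta=0$. Thus $\E h(Y)$ is exactly the uniform error of the smoothing. Replacing $Y$ by $\eta Y$ multiplies this error by $\eta$ and divides $\beta(Y)$ by $\eta$, so the price does not depend on the scale.

\subsection{Smooth approximation}\label{sub:approx}
For $\eta>0$ write $\Phi_\eta:=\Phi^{\eta Z}$. This function is convex and infinitely differentiable.

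\begin{lemma}\label{lem:gauss}
For all $\theta\in\R^d$ and $\tau\in\R$, we have $\nabla\Phi_\eta(\theta)=\E v(\theta+\eta Z)\in Q$ and
\[
\tr\nabla^2\Phi_\eta(\theta)\le\frac w\eta,\qquad
\E\Phi_\eta(\theta+\tau Z)\le\Phi_\eta(\theta)+\frac{\tau^2w}{2\eta}.
\]
\end{lemma}
\begin{proof}
The function $h$ is Lipschitz and has gradient $v$ almost everywhere, which gives the first claim. Differentiating the Gaussian density gives $\nabla^2\Phi_\eta(\theta)=\eta^{-1}\E[v(\theta+\eta Z)Z^\top]$. The trace bound follows from $\ip{v}{Z}\le h(Z)$. Finally, put $\eta'=\sqrt{\eta^2+\tau^2}$. Then
$\E\Phi_\eta(\theta+\tau Z)=\Phi_{\eta'}(\theta)\le\Phi_\eta(\theta)+(\eta'-\eta)w$ by subadditivity, and $\eta'-\eta\le\tau^2/(2\eta)$. \qed
\end{proof}

\begin{lemma}\label{lem:polytope}
Let $\|\cdot\|$ be the $l_1$-norm, and let $Q$ be a polytope whose edge vectors have at most $s$ nonzero coordinates. Then $w^2\le\frac12D^2\ln(2d)$, $\beta\le sw$, and $\kappa\le\frac s2D^2\ln(2d)$.
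\end{lemma}
\begin{proof}
The width bound follows from \eqref{eq:width} and $\E\|Z\|_\infty\le\sqrt{2\ln(2d)}$. The function $h$ is linear on the normal cone of each vertex. Across the normal cone of an edge with vector $a$, its gradient jumps by $a$. Hence its distributional Hessian is the sum over edges of $aa^\top/\|a\|_2$ times the surface measure of that cone. After convolution, $\nabla^2\Phi_1(\theta)=\sum_ac_aaa^\top$ with $c_a\ge0$. By Lemma~\ref{lem:gauss},
\[
\sum_ac_a\ip ag^2\le s\|g\|_\infty^2\sum_ac_a\|a\|_2^2\le sw\|g\|_\infty^2.
\]
Since the Hessian is positive semidefinite, this gives $\beta\le sw$. \qed
\end{proof}

One can take $s=2$ for the simplex, the $l_1$-ball, and all matroid and polymatroid polytopes \cite{Fujishige}.

\subsection{Eigenvector oracles}\label{sub:eigen}
The diagonal matrices in $\mathcal F_{n,r}$ form a matroid polytope, for which Lemma~\ref{lem:polytope} gives the price $O(r^2\ln n)$. For the full matrix set the answer is different.

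\begin{theorem}\label{th:price}
Let $Q=\mathcal F_{n,r}$ with $1\le r\le n/2$ and the trace norm.
\begin{enumerate}
\item[(a)] Gaussian noise satisfies $w\le r\sqrt{2n}$ and $\beta\le10\sqrt r\,(1+\ln r)$. Hence
\[
\kappa\le15\,r^{3/2}\sqrt n\,(1+\ln r).
\]
\item[(b)] Every integrable $Y\in\mathbb S^n$ with mean zero satisfies $\kappa(Y)\ge c\,r^{3/2}\sqrt n$.
\end{enumerate}
In particular, the least price on the spectrahedron is $\Theta(\sqrt n)$.
\end{theorem}

Part (b) follows from a lower bound on the performance of algorithms. In the online problem, a learner chooses $X_t\in\mathcal F_{n,r}$ in rounds $t=1,\dots,N$ and then sees a gain matrix $H_t\in\mathbb S^n$ with $\|H_t\|_\op\le1$. The gains are fixed in advance. With $\Theta_t=H_1+\dots+H_t$, the regret is
\[
h(\Theta_N)-\sum_{t=1}^N\E\ip{H_t}{X_t}.
\]

\begin{definition}[Perturbed leader]\label{def:leader}
A perturbed leader plays $X_t=v(\Theta_{t-1}+Y_t)$, with any measurable rule for ties. The law of $Y_t\in\mathbb S^n$ may depend on $n,r,N,t$ and, measurably, on $H_1,\dots,H_{t-1}$. It must be unchanged when all past gains $H_s$ are replaced by $UH_sU^\top$ for one orthogonal matrix $U$.
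\end{definition}

This includes every sequence of laws fixed in advance, with no condition on moments or symmetry. It also includes noise tuned to the past eigenvalues.

\begin{theorem}\label{th:regret}
Let $1\le r\le n/2$, $N\ge1$, and $\mathcal R:=r\min\{N,(n/r)^{1/4}\sqrt N\}$.
\begin{enumerate}
\item[(a)] For a suitable $\eta$, the choice $Y_t=\eta Z$ has regret at most $6\sqrt{1+\ln r}\;\mathcal R$ on every sequence of gains.
\item[(b)] Every perturbed leader has regret at least $c\mathcal R$ on some sequence of gains.
\item[(c)] If $2\le N\le c\sqrt{n/r}$, every perturbed leader has regret at least $rN/8$ on some sequence of rank-$r$ orthogonal projectors.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:price}(a) is proved in Appendix~\ref{app:upper}, and the other statements in Appendix~\ref{app:lower}. By part (c), the factor $n^{1/4}$ cannot be reduced in a bound of order $\sqrt N$ valid for all horizons, even for $r=1$ and rank-one gains.

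\subsection{Gradient via $l_2$ randomization}\label{sub:gradient}
For $x\in Q$ and $e$ uniform on the Euclidean unit sphere, independent of $\xi$, put
\[
G(x):=\frac d{2\gamma}\bigl(f_\delta(x+\gamma e,\xi)-f_\delta(x-\gamma e,\xi)\bigr)e.
\]
The divergence theorem gives $\nabla F(x)=\frac d\gamma\E[f(x+\gamma e)e]$. Also $\E|\ip eu|\le\|u\|_2/\sqrt d$ for every $u$. Under our assumptions it follows that, on $Q$,
\begin{equation}\label{eq:bias}
\|\E G(x)-\nabla F(x)\|_2\le\frac{\sqrt d\,\Delta}\gamma,\qquad f\le F\le f+\gamma M_2,
\end{equation}
where the last two inequalities use Jensen's inequality and Lipschitz continuity.

The Euclidean variance of $G$ can be of order $dM_2^2$. Its effect on $\Phi_\eta$, however, is no larger in order than that of the Gaussian vector $M_2Z$ in Lemma~\ref{lem:gauss}.

\begin{lemma}\label{lem:noise}
Let Assumptions~\ref{as:lip} and~\ref{as:noise} hold with $\sqrt d\,\Delta\le\gamma M_2$. Let $g$ be the average of $B$ independent copies of $G(x)$, where $x\in Q$. Then, for all $\theta\in\R^d$ and $a\in\R$,
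\[
\E\Phi_\eta\bigl(\theta+a(g-\E g)\bigr)\le\Phi_\eta(\theta)+C_0\frac{a^2M_2^2w}{\eta B}.
\]
\end{lemma}
\begin{proof}
It suffices to treat $B=1$, since the independent summands can be added one at a time with coefficient $a/B$. Put $\lambda=w/\eta$ and
\[
\psi(y)=\tfrac12\Phi_\eta(\theta+y)+\tfrac12\Phi_\eta(\theta-y)-\Phi_\eta(\theta).
\]
This function is even, convex, nonnegative and nondecreasing along rays. If $G'$ is an independent copy of $G=G(x)$, then Jensen's inequality and symmetry give
\[
\E\Phi_\eta(\theta+a(G-\E G))-\Phi_\eta(\theta)\le\E\psi(a(G-G'))\le\E\psi(2aG).
\]

By Lemma~\ref{lem:gauss}, $\E\psi(\tau Z)\le\lambda\tau^2/2$ and $\nabla^2\psi\preceq\lambda I$. Since $\psi\ge0$, the latter implies $\|\nabla\psi\|_2^2\le2\lambda\psi$. The Gaussian Poincar\'e inequality now gives $\operatorname{Var}\psi(\tau Z)\le\lambda^2\tau^4$, so $\E\psi(\tau Z)^2\le\frac54\lambda^2\tau^4$. Write $Z=\|Z\|_2e$. As $\E\|Z\|_2\ge\sqrt d/2$, we have $\psi(\tau\sqrt d\,e)\le\E[\psi(2\tau Z)\mid e]$. Therefore
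\begin{equation}\label{eq:psi}
\bigl(\E\psi(\tau\sqrt d\,e)^2\bigr)^{1/2}\le5\lambda\tau^2.
\end{equation}

Fix $\xi$, write $G=s\sqrt d\,e$, and put $\bar M=M_2(\xi)+M_2$. The scalar $s$ is the sum of an odd $\sqrt d\,M_2(\xi)$-Lipschitz function of $e$ and a term bounded by $M_2$. Concentration on the sphere \cite[Theorem 5.1.4]{Vershynin} gives $\mathbb P(|s|>j\bar M)\le2\exp(-cj^2)$ for integers $j\ge0$. Moreover,
\[
\psi(2aG)\le\sum_{j\ge0}\mathbf 1\{|s|>j\bar M\}\,\psi\bigl(2a(j+1)\bar M\sqrt d\,e\bigr).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:psi}, the expectation over $e$ is at most $C\lambda a^2\bar M^2$. Finally, $\E\bar M^2\le4M_2^2$. \qed
\end{proof}

\subsection{Zero-Order Perturbed Conditional Gradient Sliding Method}\label{sub:method}
Define
\[
\mathrm{PL}(\theta):=\frac1m\sum_{j=1}^mv(\theta+\eta Z_j),
\]
where each call to $\mathrm{PL}$ uses fresh independent standard Gaussian vectors. This point is feasible, and its $m$ terms can be computed in parallel.

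\begin{algorithm}
\caption{Zero-Order Perturbed Conditional Gradient Sliding}\label{alg}
\textbf{Input}: $x_0\in Q$, positive integers $N,m,B$, scales $\eta,\gamma>0$. Set $\theta_0\gets0$.
\begin{algorithmic}[1]
\For{$k=1,\dots,N$}
\State $\alpha_k\gets2/(k+1)$
\State $z_k\gets(1-\alpha_k)x_{k-1}+\alpha_k\mathrm{PL}(\theta_{k-1})$
\State $g_k\gets$ average of $B$ fresh independent copies of $G(z_k)$
\State $\theta_k\gets\theta_{k-1}-kg_k$
\State $x_k\gets(1-\alpha_k)x_{k-1}+\alpha_k\mathrm{PL}(\theta_k)$
\EndFor
\end{algorithmic}
\textbf{Output}: $x_N$.
\end{algorithm}

\begin{theorem}\label{th:method}
Let $0<\varepsilon\le M_2D_2$ and $\gamma=\varepsilon/(6M_2)$. Let Assumptions~\ref{as:lip}--\ref{as:smooth} hold with $\Delta\le\varepsilon^2/(36\sqrt d\,M_2D_2)$. Choose
\begin{gather*}
N=\left\lceil\min\left\{\sqrt{\frac{48L\kappa}\varepsilon},\ \frac{24LD^2}\varepsilon\right\}\right\rceil,\qquad
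\eta=\frac{\varepsilon N^2}{12w},\\
m=\left\lceil\frac{48LD^2}{\varepsilon N}\right\rceil,\qquad
B=\left\lceil\frac{288C_0M_2^2w^2}{\varepsilon^2N}\right\rceil.
\end{gather*}
Then Algorithm~\ref{alg} returns $x_N\in Q$ with $\E f(x_N)-f^*\le\varepsilon$. Its numbers of linear oracle calls and function values are, respectively,
\[
K=O\left(1+\frac{LD^2}\varepsilon\right),\qquad T=O\left(N+\frac{M_2^2w^2}{\varepsilon^2}\right).
\]
The same holds if $w$ and $\beta$ are replaced throughout by upper bounds.
\end{theorem}

The proof is in Appendix~\ref{app:method}. For the $l_p$-norm with $p\in[1,2]$, inequality \eqref{eq:width} gives $w^2=O(\min\{q,\ln(2d)\}\,d^{2-2/p}D^2)$. The dimension factor in \cite{LAGGC} is thus a bound on the squared Gaussian width.

\begin{remark}[Non-smooth setting]\label{rem:nonsmooth}
Suppose that $f$ is convex and $M$-Lipschitz on $Q_\gamma$ in the $l_p$-norm, with $p\in[1,2]$. Extend it by $\min_{y\in Q_\gamma}\{f(y)+M\|x-y\|_p\}$. The formula for $\nabla F$ gives
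\[
\ip{\nabla F(x)-\nabla F(y)}{u}\le\frac{\sqrt d\,M}\gamma\|x-y\|_p\|u\|_2.
\]
Since $\|u\|_2\le\|u\|_p$, Assumption~\ref{as:smooth} holds with $L=6\sqrt d\,MM_2/\varepsilon$. Theorem~\ref{th:method} then gives $N=O(1+d^{1/4}\sqrt{MM_2\kappa}/\varepsilon)$ and $K=O(1+\sqrt d\,MM_2D^2/\varepsilon^2)$.
\end{remark}

\section{Discussion}\label{sec:discussion}
The table compares the guarantees for smooth objectives. The constant $L$ refers to the $l_1$-norm on the simplex and to the trace norm on the spectrahedron. For ZO-SCGS we use its Euclidean guarantee, with the converted smoothness constants $dL$ and $nL$. We omit absolute constants, rounding, and the additive term $N$ in $T$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|c|c|c}
Set & Method & $N$ & $K$ & $T$\\\hline
simplex & ZO-SCGS & $\sqrt{dL/\varepsilon}$ & $dL/\varepsilon$ & $dM_2^2/\varepsilon^2$\\
 & Algorithm~\ref{alg} & $\sqrt{L\ln d/\varepsilon}$ & $L/\varepsilon$ & $M_2^2\ln d/\varepsilon^2$\\\hline
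spectrahedron & ZO-SCGS & $\sqrt{nL/\varepsilon}$ & $nL/\varepsilon$ & $n^2M_2^2/\varepsilon^2$\\
 & Algorithm~\ref{alg} & $n^{1/4}\sqrt{L/\varepsilon}$ & $L/\varepsilon$ & $nM_2^2/\varepsilon^2$
\end{tabular}
\end{center}
If smoothness is measured in the Euclidean norm, $\kappa$ may exceed $D^2$, and ZO-SCGS can then have the better iteration bound.

The difference between vectors and matrices has a geometric cause. Two tied coordinates receive independent noise of nearly the same size as the whole perturbation in $l_\infty$. Two tied eigenvectors can instead span a random plane. By concentration of measure, any fixed perturbation treats all directions of that plane almost equally, so a small difference between the two eigenvalues already decides which of them the oracle prefers.

Our lower bounds concern the price of additive smoothing and the regret of the rules in Definition~\ref{def:leader}. They show that no other centered noise improves the order of $\kappa$ on the spectrahedron. They are not lower bounds on the number of iterations needed for problem \eqref{eq:problem}, and they do not apply to the data-dependent randomization of \cite{AL,CDST}. All upper bounds count exact linear oracle calls, not arithmetic operations.

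\section{Conclusion}\label{sec:conclusion}
Among centered additive perturbations of the leading eigenvector oracle, Gaussian noise is optimal up to a constant, and its price is $\Theta(\sqrt n)$. The logarithmic price available on the simplex and on matroid polytopes therefore has no analogue on the spectrahedron. Gaussian perturbation also gives a zero-order sliding method in any norm, whose statistical cost depends on the feasible set through its Gaussian width. For rank $r>1$, a factor logarithmic in $r$ remains between our upper and lower bounds.

\appendix

\section{Proof of Theorem~\ref{th:price}(a)}\label{app:upper}
Fix $\Theta\in\mathbb S^n$ and let $A=\Theta+Z$. Almost surely its eigenvalues $\lambda_1>\dots>\lambda_n$ are distinct. Let $v_1,\dots,v_n$ be unit eigenvectors, and put
\[
R_i:=\sum_{j>r}\frac{v_jv_j^\top}{\lambda_i-\lambda_j}\qquad(i\le r).
\]
Then $0\preceq R_1\preceq\dots\preceq R_r$. The norms of these matrices can be large, since spectral gaps can be small. The next lemma bounds them in any direction chosen from the leading eigenvectors alone. We integrate over one diagonal entry, as in Wegner's estimate \cite{Wegner}, and control the total mass by interlacing.

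\begin{lemma}\label{lem:resolvent}
Let $u=u(v_1,\dots,v_r)$ be a measurable unit vector orthogonal to $v_1,\dots,v_r$, whose span does not depend on their signs. Then
\[
\E\sum_{i=1}^ru^\top R_iu\le5\sqrt r.
\]
\end{lemma}
\begin{proof}
\textbf{Marked matrices.} Call a matrix with simple spectrum, together with a choice of $r$ of its eigenvalues, a marked matrix. Let $\nu$ be the law of $A$ times counting measure on these choices. Let $\mathcal A$ be the set on which the $r$ largest eigenvalues are marked. Let $\mathcal B$ be the set on which all marked eigenvalues are among the $r+1$ largest. Then
\begin{equation}\label{eq:mass}
\nu(\mathcal A)=1,\qquad\nu(\mathcal B)=r+1.
\end{equation}

Write a marked matrix as $V\operatorname{diag}(\mu)V^\top+W$. Here $\mu_1>\dots>\mu_r$ are the marked eigenvalues, $V$ is an orthonormal frame of their eigenvectors, and $W$ is a symmetric operator on $V^\perp$. An infinitesimal rotation of columns $i,j$ of $V$ changes the corresponding off-diagonal entry at rate $\mu_i-\mu_j$. A rotation of column $i$ towards $y\in V^\perp$, carrying $W$ along, changes the off-diagonal block by $(\mu_iI-W)y$. By the area formula, $\nu$ has density proportional to
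\begin{equation}\label{eq:density}
\exp\bigl(-\tfrac12\|V\operatorname{diag}(\mu)V^\top+W-\Theta\|_2^2\bigr)
\prod_{i<j}(\mu_i-\mu_j)\prod_{i=1}^r|\det(\mu_iI-W)|
\end{equation}
with respect to the uniform measure in $V$ and Lebesgue measure in $(\mu,W)$. The $2^r$ choices of signs affect only the constant.

\smallskip\noindent
\textbf{Restriction to a line.} Fix $V$ and $\mu$, and hence $u=u(V)$. In an orthonormal basis of $V^\perp$ starting with $u$, write
\[
W=\begin{pmatrix}u^\top\Theta u+s&y^\top\\y&W'\end{pmatrix}.
\]
Fixing also $y$ and $W'$ leaves a line with parameter $s\in\R$. Call the line \emph{good} if $W'\prec\mu_rI$; this condition is vacuous if $n-r=1$. Only good lines meet $\mathcal A$. On a good line, interlacing shows that $W$ has at most one eigenvalue greater than or equal to $\mu_r$. Hence the union of the good lines lies in $\mathcal B$, up to a null set.

On a good line put $t_i=\mu_i-u^\top\Theta u-y^\top(\mu_iI-W')^{-1}y$. The Schur complement formulas give
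\[
\det(\mu_iI-W)=(t_i-s)\det(\mu_iI-W'),\qquad u^\top(\mu_iI-W)^{-1}u=\frac1{t_i-s}.
\]
Let $P(s)=\prod_i(t_i-s)$, let $t=\min_it_i$, and let $\phi$ be the standard normal density. On this line, \eqref{eq:density} is a constant multiple of $|P(s)|\phi(s)$. The set $\mathcal A$ corresponds to $s<t$. There $P>0$ and $\sum_iu^\top R_iu=-P'(s)/P(s)$. Since $P(t)=0$, integration by parts gives
\begin{equation}\label{eq:parts}
\int_{-\infty}^t(-P')\phi=\int_{-\infty}^t(-s)P\phi
\le4\sqrt r\int_{-\infty}^tP\phi+\int_{-\infty}^{-4\sqrt r}|s|\,|P|\,\phi.
\end{equation}

\smallskip\noindent
\textbf{The tail.} Take norms of $P$ with respect to $\phi(s)\,ds$. As $P$ has degree $r$, Gaussian hypercontractivity \cite[Chapter 5]{Janson} gives $\|P\|_{L^4}\le3^{r/2}\|P\|_{L^2}$. Together with H\"older's inequality $\|P\|_{L^2}\le\|P\|_{L^1}^{1/3}\|P\|_{L^4}^{2/3}$, this yields $\|P\|_{L^2}\le3^r\|P\|_{L^1}$. Also
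\[
\int_{4\sqrt r}^\infty s^2\phi(s)\,ds\le\exp(-4r)\int_0^\infty\frac{s^2\exp(-s^2/4)}{\sqrt{2\pi}}\,ds=\sqrt2\exp(-4r).
\]
By the Cauchy--Schwarz inequality, the last integral in \eqref{eq:parts} is at most
\[
2^{1/4}3^r\exp(-2r)\,\|P\|_{L^1}\le\frac1{r+1}\int_\R|P|\phi.
\]
Now integrate \eqref{eq:parts} over all good lines, with the remaining factors of \eqref{eq:density}. By \eqref{eq:mass},
\[
\E\sum_{i=1}^ru^\top R_iu\le4\sqrt r\,\nu(\mathcal A)+\frac{\nu(\mathcal B)}{r+1}=4\sqrt r+1.
\]
This proves the lemma. \qed
\end{proof}

\noindent\textbf{Smoothness.} Fix $H\in\mathbb S^n$. At a matrix with simple spectrum, the second-order perturbation formula for eigenvalues gives
\[
\frac{d^2}{d\tau^2}h(A+\tau H)\Big|_{\tau=0}
=2\sum_{i\le r<j}\frac{(v_j^\top Hv_i)^2}{\lambda_i-\lambda_j}
=2\sum_{i=1}^r(Hv_i)^\top R_i(Hv_i).
\]
Let $u_i$ be the normalized projection of $Hv_i$ onto $\{v_1,\dots,v_r\}^\perp$. If this projection vanishes, take a unit vector in that subspace that depends measurably on the subspace. By the ordering of the matrices $R_i$,
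\[
(Hv_i)^\top R_i(Hv_i)\le\|H\|_\op^2\,u_i^\top R_iu_i\le\frac{\|H\|_\op^2}{r-i+1}\sum_{j=1}^ru_i^\top R_ju_i.
\]
Apply Lemma~\ref{lem:resolvent} to each $u_i$ and sum over $i$. For every $\Theta$, the expected second derivative is at most $10\sqrt r(1+\ln r)\|H\|_\op^2$.

Matrices with a repeated eigenvalue form an algebraic set of codimension two in $\mathbb S^n$. Almost surely, therefore, the whole line $\Theta+Z+\R H$ avoids this set, and $h$ is smooth along it. Integrating the nonnegative second derivative and using Tonelli's theorem, we obtain
\[
\ip{\nabla\Phi_1(\Theta+H)-\nabla\Phi_1(\Theta)}{H}\le10\sqrt r(1+\ln r)\|H\|_\op^2.
\]
Thus the quadratic form of $\nabla^2\Phi_1$ obeys the same bound. As this form is positive semidefinite, $\beta\le10\sqrt r(1+\ln r)$.

\smallskip\noindent
\textbf{Width.} For unit vectors $u,u'$ we have
\[
\E(u^\top Zu-u'^\top Zu')^2=2-2\ip u{u'}^2\le2\|u-u'\|_2^2.
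\]
The Sudakov--Fernique inequality \cite{Vershynin} gives $\E\lambda_1(Z)\le\sqrt{2n}$. Hence $w\le r\sqrt{2n}$, and the bound on $\kappa=\beta w$ follows. \qed

\section{Proofs of Theorem~\ref{th:regret} and Theorem~\ref{th:price}(b)}\label{app:lower}
Let $U$ be uniform on $SO(n)$. Let $\Pi_1$ and $\Pi_2$ be the projectors onto the spans of its first $r$ columns and its next $r$ columns. The pair $(\Pi_1,\Pi_2)$ is exchangeable. The following lemma limits the weight that any perturbation can give to the block with the smaller eigenvalue. It uses the net argument from Milman's proof of Dvoretzky's theorem \cite{MS}.

\begin{lemma}\label{lem:second}
Fix $Y\in\mathbb S^n$ and real numbers $a\ge b$, and put $\Lambda=\max\{|a|,|b|\}$. Every measurable choice of $X=v(Y+a\Pi_1+b\Pi_2)$ satisfies
\[
(a-b)\,\E\ip{\Pi_2}X\le\frac{r(a-b)}{96}+C_1\Lambda\,r\sqrt{r/n}.
\]
\end{lemma}
\begin{proof}
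Let $P_0$ and $P_1$ be the projectors onto the first $2r$ and the first $r$ coordinates. For each rank-$r$ projector $P\preceq P_0$ put
\[
\Psi_P(U)=h\bigl(Y+U(bP_0+(a-b)P)U^\top\bigr).
\]
These variables have the same law. The function $h$ is $\sqrt r$-Lipschitz in the Frobenius norm, so each $\Psi_P$ is $2\Lambda\sqrt r$-Lipschitz in $U$, whatever $Y$ is. A $1$-Lipschitz function on $SO(n)$, minus its mean, has subgaussian norm at most $C/\sqrt n$ \cite[Theorem 5.2.7]{Vershynin}.

The projectors $P$ lie in the unit operator-norm ball of a space of dimension at most $3r^2$. By a volume comparison, they contain a $(1/96)$-net of size at most $193^{3r^2}$. Also $|\Psi_P-\Psi_{P'}|\le r(a-b)\|P-P'\|_\op$. The bound for a maximum of subgaussian variables gives
\begin{equation}\label{eq:net}
\E\max_P\Psi_P\le\E\Psi_{P_1}+\frac{r(a-b)}{96}+C_1\Lambda\,r\sqrt{r/n}.
\end{equation}

Next, let $X'$ be a rank-$r$ projector attaining $h(Y+a\Pi_1+a\Pi_2)$. The matrix $P_0U^\top X'UP_0$ has rank at most $r$, so its range lies in the range of some $P$. For this $P$ we have $\ip{UPU^\top}{X'}=\ip{UP_0U^\top}{X'}$. Consequently,
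\[
\max_P\Psi_P\ge h(Y+a\Pi_1+a\Pi_2)\ge\Psi_{P_1}+(a-b)\ip{\Pi_2}X,
\]
where the second inequality follows by evaluating at $X$. Combine this with \eqref{eq:net}. \qed
\end{proof}

\noindent\textbf{The gain sequence.} Fix an integer $J\ge1$ and put $\rho=J^{-1/2}$. Independently of $U$, run the Ehrenfest walk
\[
S_0=0,\qquad S_t=S_{t-1}+\sigma_t,\qquad\sigma_t\in\{\pm1\},\qquad
\E[\sigma_t\mid\sigma_1,\dots,\sigma_{t-1}]=-\frac{S_{t-1}}J.
\]
It stays in $[-J,J]$. Define
\[
H_t=\tfrac12(\rho+\sigma_t)\Pi_1+\tfrac12(\rho-\sigma_t)\Pi_2.
\]
Then $\|H_t\|_\op\le1$. The two blocks of $\Theta_t$ have eigenvalues $(\rho t\pm S_t)/2$, so $h(\Theta_N)\ge r\rho N/2$. It suffices to bound from below the regret $\mathrm{Reg}$ averaged over this random sequence.

Condition on $\sigma_1,\dots,\sigma_{t-1}$ and write $S=S_{t-1}$. By Definition~\ref{def:leader}, $Y_t$ is then independent of $U$. The sign $\sigma_t$ is independent of $(U,X_t)$. Let $rx_+$ and $rx_-$ be the conditional expected weights $\ip{\Pi_i}{X_t}$ of the blocks with the larger and the smaller eigenvalue; if $S=0$, label them arbitrarily. Then $x_\pm\ge0$ and $x_++x_-\le1$. The conditional expected gain equals
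\[
\frac r2\Bigl[\rho(x_++x_-)-\frac{|S|}J(x_+-x_-)\Bigr]
\le\frac r2\Bigl[\max\Bigl\{\rho-\frac{|S|}J,0\Bigr\}+\frac{2|S|x_-}J\Bigr].
\]
Apply Lemma~\ref{lem:second} for each value of $Y_t$, with $a-b=|S|$ and $2\Lambda\le\rho N+|S|$. It gives
\[
2|S|x_-\le\frac{|S|}{48}+C_1(\rho N+|S|)\sqrt{r/n}.
\]
With $s_t=|S_{t-1}|/\sqrt J$, we conclude that
\begin{equation}\label{eq:regret}
\mathrm{Reg}\ge\frac{r\rho}2\sum_{t=1}^N\E\Bigl[\min\{1,s_t\}-\frac{s_t}{48}-C_1\sqrt{\frac rn}\Bigl(\frac NJ+s_t\Bigr)\Bigr].
\end{equation}

\smallskip\noindent
\textbf{Proof of Theorem~\ref{th:regret}(b).} Take $J=\max\{4,\lceil96C_1N\sqrt{r/n}\,\rceil\}$. The recursion $\E S_t^2=(1-2/J)\E S_{t-1}^2+1$ gives
\[
\E S_t^2=\tfrac J2\bigl(1-(1-2/J)^t\bigr).
\]
Similarly, $\E S_t^4\le(1-4/J)\E S_{t-1}^4+3J+1$, so $\E S_t^4\le J^2$ by induction. Hence $\E s_t\le1$ and $\E s_t^4\le1$ for all $t$, and $\E s_t^2\ge0.43$ for $t>J$. Since $\min\{1,s\}\ge s^2-s^4/4$ for $s\ge0$, we get $\E\min\{1,s_t\}\ge1/6$ for $t>J$.

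Suppose that $J\le N/2$. The positive terms in \eqref{eq:regret} then sum to at least $N/12$. Each of the two negative terms has expectation at most $1/48$ in absolute value in every round. Therefore
\[
\mathrm{Reg}\ge\frac{rN}{48\sqrt J}\ge c\mathcal R.
\]

If $J>N/2$, then either $N<8$ or $n/r$ is bounded by an absolute constant. In both cases $\mathcal R\le Cr\sqrt N$. Use instead $H_t=\sigma_t(\Pi_1-\Pi_2)$ with independent uniform signs. Every learner has expected gain zero, while Khintchine's inequality gives $\E h(\Theta_N)=r\,\E|\sum_t\sigma_t|\ge r\sqrt{N/2}$. \qed

\smallskip\noindent
\textbf{Proof of Theorem~\ref{th:regret}(c).} Take $J=1$. Each $H_t$ is then $\Pi_1$ or $\Pi_2$, and $s_t$ alternates between $0$ and $1$. For $2\le N\le\sqrt{n/r}/(96C_1)$, inequality \eqref{eq:regret} gives $\mathrm{Reg}\ge\frac r2(\lfloor N/2\rfloor-N/24)\ge rN/8$. \qed

\smallskip\noindent
\textbf{Proofs of Theorem~\ref{th:regret}(a) and Theorem~\ref{th:price}(b).} Let $Y$ have mean zero and finite price. Use $Y_t=\eta Y$ and put $\Phi=\Phi^{\eta Y}$. The matrix $\E X_t$ is a subgradient of $\Phi$ at $\Theta_{t-1}$, and hence its gradient. By \eqref{eq:sandwich} and smoothness,
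\[
h(\Theta_N)\le\Phi(\Theta_N)\le\eta\,\E h(Y)+\sum_{t=1}^N\ip{H_t}{\E X_t}+\frac{\beta(Y)N}{2\eta}.
\]
The best $\eta$ gives regret at most $\sqrt{2\kappa(Y)N}$. For $Y=Z$, Theorem~\ref{th:price}(a) and the trivial bound $2rN$ prove Theorem~\ref{th:regret}(a). For general $Y$, take $N\ge\sqrt{n/r}$ and compare with Theorem~\ref{th:regret}(b). This gives $\sqrt{2\kappa(Y)}\ge c\,r(n/r)^{1/4}$, which proves Theorem~\ref{th:price}(b). \qed

\section{Proof of Theorem~\ref{th:method}}\label{app:method}
For a differentiable convex function $\varphi$, put $V_\varphi(x,z)=\varphi(x)-\varphi(z)-\ip{\nabla\varphi(z)}{x-z}$. If $\varphi$ is $L$-smooth on the whole space, then
\begin{equation}\label{eq:bregman}
\frac1{2L}\|\nabla\varphi(x)-\nabla\varphi(z)\|_*^2\le V_\varphi(x,z)\le\frac L2\|x-z\|^2.
\end{equation}
We use this standard fact for $F$. We also use it for $\Phi_\eta$, with the two norms exchanged and with constant $\beta/\eta$.

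In the $l_1$-norm or the trace norm, an average of $m$ oracle answers need not be close to its mean. The next lemma shows that a smooth function is nevertheless insensitive to the difference.

\begin{lemma}\label{lem:average}
Let $v_1,\dots,v_m$ be independent random points of $Q$ with mean $y$. Fix $\bar z$ and $\alpha\in[0,1]$, and put $z=\bar z+\frac\alpha m\sum_j(v_j-y)$. Then $\E F(z)\le F(\bar z)+L\alpha^2D^2/m$. Moreover, every bounded random point $x$, possibly dependent on $z$, satisfies
\[
\E V_F(x,z)\le L\,\E\|x-\bar z\|^2+\frac{L\alpha^2D^2}m.
\]
\end{lemma}
\begin{proof}
The vector $a_j=\frac\alpha m(v_j-y)$ has mean zero, has norm at most $\alpha D/m$, and is independent of $z-a_j$. Hence
\begin{equation}\label{eq:loo}
\E\ip{\nabla F(z)}{z-\bar z}=\sum_j\E\ip{\nabla F(z)-\nabla F(z-a_j)}{a_j}\le\frac{L\alpha^2D^2}m.
\end{equation}
The first claim follows by convexity. For the second, use the identity
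\[
V_F(x,z)=V_F(x,\bar z)+V_F(\bar z,z)+\ip{\nabla F(\bar z)-\nabla F(z)}{x-\bar z}.
\]
By \eqref{eq:bregman} and Young's inequality, the last term is at most $V_F(z,\bar z)+\frac L2\|x-\bar z\|^2$. Therefore
\[
V_F(x,z)\le L\|x-\bar z\|^2+\ip{\nabla F(z)-\nabla F(\bar z)}{z-\bar z}.
\]
Take expectations and use \eqref{eq:loo} and $\E z=\bar z$. \qed
\end{proof}

\noindent\textbf{One iteration.} Let $x_*$ solve \eqref{eq:problem}. Put $y_k=\nabla\Phi_\eta(\theta_k)\in Q$ and
\[
\bar z_k=(1-\alpha_k)x_{k-1}+\alpha_ky_{k-1},\qquad\bar x_k=(1-\alpha_k)x_{k-1}+\alpha_ky_k.
\]
These are the conditional means of $z_k$ and $x_k$ just before the corresponding calls to $\mathrm{PL}$. The tangent plane of $F$ at $z_k$ lies below $F$ at $x_{k-1}$ and at $x_*$, so
\[
F(\bar x_k)\le(1-\alpha_k)F(x_{k-1})+\alpha_kF(x_*)+\alpha_k\ip{\nabla F(z_k)}{y_k-x_*}+V_F(\bar x_k,z_k).
\]
Apply Lemma~\ref{lem:average} conditionally to both calls, and write $E_k=\E F(x_k)-F(x_*)$. This gives
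\[
E_k\le(1-\alpha_k)E_{k-1}+\alpha_k\E\ip{\nabla F(z_k)}{y_k-x_*}+L\alpha_k^2\Bigl(\E\|y_k-y_{k-1}\|^2+\frac{2D^2}m\Bigr).
\]
Let $A_k=k(k+1)/2$. Then $A_k(1-\alpha_k)=A_{k-1}$, $A_k\alpha_k=k$, and $A_k\alpha_k^2\le2$. Multiply by $A_k$ and sum. With $\Sigma=\sum_{k=1}^N\E\|y_k-y_{k-1}\|^2$, we get
\begin{equation}\label{eq:outer}
A_NE_N\le\sum_{k=1}^Nk\,\E\ip{\nabla F(z_k)}{y_k-x_*}+2L\Sigma+\frac{4LD^2N}m.
\end{equation}

\smallskip\noindent
\textbf{The linear terms.} Let $\bar g_k$ be the conditional mean of $g_k$, given the history up to and including $z_k$. Split
\[
\nabla F(z_k)=g_k+(\bar g_k-g_k)+(\nabla F(z_k)-\bar g_k).
\]
For the first part, \eqref{eq:bregman} applied to $\Phi_\eta$ gives
\[
k\ip{g_k}{y_k}\le\Phi_\eta(\theta_{k-1})-\Phi_\eta(\theta_k)-\frac\eta{2\beta}\|y_k-y_{k-1}\|^2.
\]
We have $\Phi_\eta(0)=\eta w$ and $-\sum_kk\ip{g_k}{x_*}=\ip{\theta_N}{x_*}\le\Phi_\eta(\theta_N)$. Thus the first part contributes at most $\eta w-\eta\Sigma/(2\beta)$ to \eqref{eq:outer}.

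For the second part, keep the same conditioning. Put $\omega=k(\bar g_k-g_k)$ and $\theta'=\theta_{k-1}-k\bar g_k$, so that $\theta_k=\theta'+\omega$ and $\E\omega=0$. Our hypotheses imply $\sqrt d\,\Delta\le\gamma M_2$. Convexity, Jensen's inequality and Lemma~\ref{lem:noise} give
\begin{align*}
\E\ip\omega{y_k-x_*}&=\E\ip\omega{\nabla\Phi_\eta(\theta'+\omega)}
\le\E\Phi_\eta(\theta'+2\omega)-\E\Phi_\eta(\theta'+\omega)\\
&\le\E\Phi_\eta(\theta'+2\omega)-\Phi_\eta(\theta')\le\frac{4C_0k^2M_2^2w}{\eta B}.
\end{align*}
By \eqref{eq:bias}, the third part contributes at most $A_N\sqrt d\,\Delta D_2/\gamma$.

\smallskip\noindent
\textbf{Iteration and oracle complexities.} Insert these bounds into \eqref{eq:outer}, use $\sum_{k\le N}k^2\le NA_N$, and pass from $F$ to $f$ by \eqref{eq:bias}. The result is
\begin{align*}
\E f(x_N)-f^*\le{}&\Bigl(2L-\frac\eta{2\beta}\Bigr)\frac\Sigma{A_N}+\frac{2\eta w}{N^2}+\frac{8LD^2}{Nm}\\
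&+\frac{4C_0NM_2^2w}{\eta B}+\frac{\sqrt d\,\Delta D_2}\gamma+\gamma M_2.
\end{align*}
Each of the last five terms is at most $\varepsilon/6$ by the choice of parameters. If $N^2\ge48L\kappa/\varepsilon$, then $\eta\ge4L\beta$, and the first term is nonpositive. Otherwise $N\ge24LD^2/\varepsilon$. Since $\Sigma\le ND^2$, the first term is then at most $4LD^2/N\le\varepsilon/6$. In both cases $\E f(x_N)-f^*\le\varepsilon$.

The method makes $K=2Nm$ linear oracle calls and uses $T=2NB$ values. Together with $N\le1+24LD^2/\varepsilon$, this gives the stated bounds. The proof uses $w$ and $\beta$ only as upper bounds, which justifies the last assertion. \qed

\end{document}
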